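# Shared Randomness Bounds for Distributed LP Rounding in DCOP

Claude

*Autonomous unpublished manuscript*

### Abstract

The basic LP relaxation of a distributed constraint optimization problem can be solved approximately in a number of rounds independent of the number $n$ of agents. We ask how well it can be rounded when the agents have private coins and share a random seed with $K$ possible values. We answer this question for two classes of problems with pairwise costs in $[0,1]$. The first consists of satisfiable agreement problems with $d$ values. We determine the optimal additive error per cost function for all $d$ and $K$; it equals $(d-1)/(2K)$ when $K\ge d-1$. The second consists of the finite languages for which the LP is always exact. Here the error can be brought down to $1/(2K)+\epsilon$ for every $\epsilon>0$, whatever the domain size. This constant is best possible over the class, and each language in it has error $\Omega(1/K)$ unless it can be solved without communication. The lower bounds hold on bounded-degree graphs for all algorithms with $o(\log n)$ rounds.

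## Introduction

On a very large network, agents must commit to their decisions after hearing from only a small part of it. For the *distributed constraint optimization problem* (DCOP for short), this has motivated incomplete algorithms based on local search (Zhang et al. 2005), inference (Farinelli et al. 2008), and multiplicative weights (Hatano and Yoshida 2015). The method DMW-LP of Hatano and Yoshida approximates the basic LP relaxation in a number of rounds independent of the network size. This guarantee concerns the fractional solution only. Their rounding strategies come with no guarantee, and they report that rounding may violate the hard constraints of meeting scheduling.

Much is known about this LP. It solves every tractable finite-valued language exactly unless P = NP (Thapper and Živný 2016), and it is closely tied to what anonymous networks can decide (Butti and Dalmau 2020). It can be rounded up to its integrality gap by an algorithm that samples the whole instance (Yoshida 2011). Without global coordination, however, even a tight LP can be hard to round: approximating bipartite vertex cover closely takes $\Omega(\log n)$ rounds (Göös and Suomela 2014). Related obstacles are known for coordination games (Hutchcroft, Rospuskova, and Tamuz 2026) and for NP-hard constraint problems (Fleming and Yoshida 2024). Shared randomness is known to speed up some local problems (Balliu et al. 2025). To our knowledge, earlier work does not determine how the cost of an assignment depends on the amount of shared randomness.

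In this paper, we give the agents a common seed with $K$ possible values. We measure the *error*, which is the expected excess cost divided by the number of cost functions. For two classes of problems, we show that DMW-LP followed by a rounding without communication matches our lower bounds.

The first result concerns *agreement problems*, in which adjacent agents must choose the same value from a list attached to their edge. On satisfiable instances with $d$ values, we determine the optimal error of $o(\log n)$-round algorithms exactly, for all $d$ and $K$. It equals $(d-1)/(d-1+K)$ when $K$ divides $d-1$, and $(d-1)/(2K)$ when $K\ge d-1$. Hence error $\epsilon<1/2$ requires $\log_2\frac{d-1}{2\epsilon}$ shared bits, and any larger number suffices.

The second result concerns finite languages of binary cost functions for which the LP is exact on *all* instances. For these, the dependence on $d$ disappears. Error $1/(2K)+\epsilon$ is always achievable, and the constant $1/2$ cannot be lowered. Moreover, every such language either needs no communication or has optimal error $\Theta(1/K)$.

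Our lower bounds turn an algorithm into $K$ continuous maps and then apply a topological argument. The use of continuity against local algorithms follows Gamarnik and Sudan (2014). Sperner-type arguments have been used for set agreement (Chaudhuri et al. 2000) and replicable learning (Dixon et al. 2023; Chase, Moran, and Yehudayoff 2023). Our second upper bound extends to all exact languages the threshold rounding known for submodular functions and their relatives (Lovász 1983; Hirai 2018). It builds on the study of expressible unary functions by Thapper and Živný (2016).

## Preliminaries

We write $[t]=\{1,\dots,t\}$. Throughout, $D$ is a domain of size $d\ge2$, and $\triangle_D$ is the set of probability distributions over $D$.

### Distributed Constraint Optimization Problems

A *language* $\Gamma$ is a finite set of functions $f:D^2\to[0,1]$. An *instance* is a simple graph with $n$ variables and $m\ge1$ edges, in which each edge $(i,j)$ has an orientation and a function $f_{i,j}\in\Gamma$. An assignment $x$ has $\mathrm{cost}(x)=\sum_{(i,j)}f_{i,j}(x_i,x_j)$, and OPT denotes the minimum cost. Dividing by the maximum degree gives the normalization of Hatano and Yoshida (2015).

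For $p,p'\in\triangle_D$, let $f(p,p')$ be the expectation of $f$ under independent samples. Let $\hat f(p,p')$ be its minimum expectation over all couplings of $p$ and $p'$. The value of the basic LP is
$$\mathrm{LP}=\min_{p_1,\dots,p_n\in\triangle_D}\ \sum_{(i,j)}\hat f_{i,j}(p_i,p_j).$$

Each variable is controlled by an agent with a unique identifier. The agent initially knows $\Gamma$, $n$, $m$, a bound on the degrees, its neighbors, and its own cost functions. In each round it exchanges messages with its neighbors. Messages, local computation, and private coins are unlimited.

In a *$K$-seed algorithm*, all agents also see one random seed $k\in[K]$, whose distribution depends only on the global parameters above. The *error* on an instance is $(\mathbf E[\mathrm{cost}(x)]-\mathrm{OPT})/m$. All four variants of DMW in (Hatano and Yoshida 2015) are $1$-seed algorithms.

### The Multiplicative Weights Method

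For any adaptively chosen cost vectors in $[-1,1]^D$, the multiplicative weights method has average regret at most $\epsilon$ after $O(\log d/\epsilon^2)$ rounds (Arora, Hazan, and Kale 2012). The next lemma is a form of Corollary 4 of Hatano and Yoshida (2015). We include a proof, for a version of DMW-LP in which both ends of an edge use the same dual solution.

**Lemma 1.** *In $O(\log d/\epsilon^2)$ rounds, the agents can deterministically find $p_1,\dots,p_n$ with $\sum_{(i,j)}\hat f_{i,j}(p_i,p_j)\le\mathrm{LP}+\epsilon m$.*

*Proof.* By duality,
$$\hat f(p,p')=\max\{\langle\alpha,p\rangle+\langle\beta,p'\rangle:\ \alpha(a)+\beta(b)\le f(a,b)\text{ for all }a,b\}.$$
Some optimal pair has all entries in $[-1,1]$. To obtain it, shift so that $\max\beta=0$, and then raise first $\alpha$ and then $\beta$ as far as feasibility allows.

In each round, both ends of an edge compute the same such pair for their current distributions. Each agent uses the average of the vectors on its side of its edges as its cost vector. Run until each average regret is at most $\epsilon/2$, and sum the regret bounds weighted by degree. The agents' total cost in a round is their current LP objective. By dual feasibility, an optimal LP solution would pay at most LP in each round. Thus the average objective is at most $\mathrm{LP}+\epsilon m$. By convexity, the time-averaged distributions satisfy the same bound. □

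The bounded dual solutions also show that $\hat f$ is $1$-Lipschitz in each argument for the $\ell_1$ norm.

Both of our upper bounds use Algorithm 1. They differ in the *table*, which assigns a step function $R_p:[0,1)\to D$ to every $p\in\triangle_D$.

---

**Algorithm 1** DMW-LP (with the stratified strategy)

**Input:** An instance, a table $R$, and a uniform shared seed $k\in[K]$.
**Output:** An assignment $x_1,\dots,x_n$.

Compute $p_1,\dots,p_n$ by Lemma 1.
**for** each agent $i$ **do**
  Privately draw $t_i$ uniformly from the stratum $[\frac{k-1}K,\frac kK)$.
  Set $x_i\leftarrow R_{p_i}(t_i)$.

---

## Templates: A Source of Hard Instances

In this section, we construct families of instances on which a fast algorithm behaves like $K$ continuous maps.

### Constructing Instances

A *template* consists of a finite set $V$ of variables and a weight $w_\tau\ge0$ for each triple $\tau=(f,u,v)\in\Gamma\times V\times V$. We allow $u=v$. For $q\in(\triangle_D)^V$, put
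$$\Phi_w(q)=\sum_{\tau=(f,u,v)}w_\tau f(q_u,q_v),\qquad \hat\Phi_w(q)=\sum_{\tau=(f,u,v)}w_\tau\hat f(q_u,q_v).$$
An assignment in $D^V$ is regarded as a tuple of point masses. Let $r=|\Gamma||V|^2$, and let $W$ be the simplex of weight vectors with sum $1$.

As in (Yoshida 2011), we replace each variable by many copies and join the copies sparsely at random. We need one graph that serves all weight vectors.

**Lemma 2.** *For every $\zeta\in(0,1)$ there is $\Delta\ge2$ such that, for all large $N$, the following exists: a simple graph $G$ on $[N]$ of maximum degree at most $\Delta$, with oriented edges $e_0,\dots,e_{m-1}$ and $m\ge N$, such that*
$$\Big|\,|\{j\in J:e_j\in A\times B\}|-|J|\,\frac{|A||B|}{N^2}\Big|\le\zeta m$$
*for all $A,B\subseteq[N]$ and every interval $J$ of indices.*

*Proof.* Put $\zeta_0=\zeta/4$, and draw $m_0=\lceil2N/\zeta_0^2\rceil$ independent uniform pairs from $[N]^2$. By Hoeffding's inequality, all the discrepancies are at most $\zeta_0m_0$, except with probability at most $4^Nm_0^2\cdot2e^{-4N}=o(1)$.

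Delete every pair that is a loop, is parallel to another pair, or has an endpoint of degree above $\Delta$. By Markov's inequality, a given pair is deleted with probability at most $1/N+2m_0/N^2+4m_0/(N\Delta)$. This is at most $\zeta_0/2$ for a large constant $\Delta$ and large $N$. So with probability at least $1/2$, at most $\zeta_0m_0$ pairs are deleted.

When both events occur, $m\ge m_0/2\ge N$ pairs remain. After renumbering them, each discrepancy is at most $2\zeta_0m_0\le\zeta m$. □

Fix $\Gamma$, $V$, and $\delta\in(0,1)$. Take $G$ from Lemma 2 with $\zeta=\delta/(4rd^2)$ and $N\ge4r/\delta$.

For $w\in W$ and $\xi\in[0,1)$, we define an instance $H(w,\xi)$ on the $n=|V|N$ variables $V\times[N]$. Cut $[0,1)$ into consecutive half-open intervals of lengths $w_\tau$, in a fixed order. The *type* of $e_j$ is the triple whose interval contains $(j+\xi)/m$. An edge $(i,i')$ of type $(f,u,v)$ contributes the cost function $f(x_{u,i},x_{v,i'})$. This instance is simple, has $m=\Theta(n)$ edges, and has maximum degree at most $\Delta$. We write $H_w=H(w,0)$.

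For an assignment $x$, let $\mathrm{hist}(x)_v$ be the empirical distribution of $x_{v,1},\dots,x_{v,N}$. The edges of type $\tau$ form an interval of indices whose size is within $1$ of $w_\tau m$. Applying Lemma 2 to each type and each pair of values gives
$$|\mathrm{cost}(x)/m-\Phi_w(\mathrm{hist}(x))|\le\delta/2\qquad\text{for every }x.\tag{1}$$
Giving the same distribution to all copies of a variable shows that
$$\mathrm{LP}(H_w)/m\le\min\hat\Phi_w+\delta/2.\tag{2}$$

### A Proof of Continuity

**Lemma 3.** *Let $N$ be sufficiently large in terms of $\Gamma$, $V$, and $\delta$. Consider a $K$-seed algorithm with $T\le\frac{\log n}{4\log\Delta}$ rounds. There are continuous maps $q^1,\dots,q^K:W\to(\triangle_D)^V$ such that, for all $w$ and $k$, the output $x$ on $H_w$ under seed $k$ satisfies*
$$\mathbf E\,\big|\mathrm{cost}(x)/m-\Phi_w(q^k(w))\big|\le\delta.$$

*Proof.* Fix the identifiers once for all instances. Let $q^k(w)$ be the expected histogram of the output on $H(w,\xi)$ under seed $k$, where $\xi$ is uniform in $[0,1)$. The instances $H(w,\xi)$ and $H(w',\xi)$ coincide outside a set of $\xi$ of measure at most $rm\|w-w'\|_1$. Hence $q^k$ is continuous.

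Given the seed, the output of $(v,i)$ depends only on the types of edges with an endpoint within distance $T$ of $i$ in $G$, and on the coins of agents $(u,i')$ with $i'$ within that distance. A ball of radius $s$ in $G$ has at most $\Delta^{s+1}$ vertices.

The instances $H(w,\xi)$ and $H_w$ differ in the types of at most $r$ edges. Therefore each coordinate of $\mathbf E[\mathrm{hist}(x)]$ is within $2r\Delta^{T+1}/N$ of the same coordinate of $q^k(w)$. Outputs at distance more than $2T$ in $G$ are independent given the seed, so each coordinate of $\mathrm{hist}(x)$ has variance at most $\Delta^{2T+1}/N$.

Both bounds tend to zero because $\Delta^{2T}\le\sqrt n$. The functions $\Phi_w$ are Lipschitz uniformly in $w\in W$, so the claim follows from (1). □

## Agreement Problems: An Exact Trade-off

In this section, we determine the optimal error for a basic scheduling problem.

### Problem Formulation

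Let $D=[d]$. For a nonempty $S\subseteq D$, let $f_S(a,b)=0$ if $a=b\in S$, and let $f_S(a,b)=1$ otherwise. This function asks two agents to choose the same time slot among those available for their meeting. Let $\Gamma_d$ be the language of all $f_S$. An instance is *satisfiable* if $\mathrm{OPT}=0$, in which case $\mathrm{LP}=0$ as well.

Split $d-1$ into nonnegative integers $j_1,\dots,j_K$ that differ by at most one, and define
$$e(d,K)=\frac1K\sum_{k=1}^K\frac{j_k}{j_k+1}.$$

**Theorem 4.** *Let $d\ge2$, $K\ge1$, and $\epsilon\in(0,1)$.*

*(a) A $K$-seed algorithm with $O(d^2\log d/\epsilon^2)$ rounds has error at most $e(d,K)+\epsilon$ on every satisfiable instance of $\Gamma_d$.*

*(b) There are $\Delta$ and $c>0$, depending only on $d$ and $\epsilon$, such that the following holds for all large $n$. Every $K$-seed algorithm with at most $c\log n$ rounds has error at least $e(d,K)-\epsilon$ on some satisfiable $n$-variable instance of $\Gamma_d$ with maximum degree at most $\Delta$.*

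### A Proof of the Upper Bound

We run Algorithm 1 with LP accuracy $\epsilon/(2d)$ and the quantile table
$$R_p(t)=\min\{a:p(1)+\dots+p(a)>t\}.$$

First suppose that both ends of an edge with function $f_S$ hold the same distribution $p^*$, supported on $S$. Let $R_{p^*}$ take $n_k+1$ values on stratum $k$. It has at most $d-1$ jumps, so $\sum_kn_k\le d-1$. Two independent samples from a distribution on $n_k+1$ values agree with probability at least $1/(n_k+1)$. The expected cost of the edge is therefore at most $\frac1K\sum_k\frac{n_k}{n_k+1}$. This is at most $e(d,K)$, since $j\mapsto j/(j+1)$ is increasing and concave.

Now let the ends hold $p$ and $p'$, and put $\eta=\hat f_S(p,p')$. We claim that the expected cost is at most $e(d,K)+2(d-1)\eta$. This is clear if $\eta=1$. Otherwise, an optimal coupling puts mass $1-\eta$ on $\{(a,a):a\in S\}$. Let $p^*$ be the conditional distribution of $a$ on this event.

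The cumulative sums of $p$ and of $p'$ are within $\eta$ of those of $p^*$. Thus each of $R_p$ and $R_{p'}$ differs from $R_{p^*}$ on a set of measure at most $(d-1)\eta$. Each threshold $t_i$ is marginally uniform in $[0,1)$, which proves the claim. Summing over the edges proves (a). □

### A Proof of the Lower Bound

We use the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929): *if $C_1,\dots,C_d\subseteq\triangle_D$ are closed, and every $\theta\in\triangle_D$ lies in some $C_a$ with $\theta_a>0$, then the sets have a common point.*

Take templates with one variable $v$. For $\theta\in\triangle_D$, draw $t$ uniformly from $(0,1]$, and give $(f_S,v,v)$ the weight
$$w_S(\theta)=\Pr\big[\{a:\theta_a\ge t\|\theta\|_\infty\}=S\big].$$
These weights are continuous in $\theta$ and sum to $1$. Every set of positive weight contains all maximizers of $\theta$, so $H_{w(\theta)}$ is satisfiable. Every such set also lies in the support of $\theta$. Hence, for all $q\in\triangle_D$,
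$$\Phi_{w(\theta)}(q)\ \ge\ 1-\sum_{a:\theta_a>0}q(a)^2\ \ge\ 1-\max_{a:\theta_a>0}q(a).\tag{3}$$

Apply Lemma 3 with $\delta=\epsilon$, and write $q^k_\theta=q^k(w(\theta))$. Let $\pi_k$ be the probability of seed $k$. Arrange the $j_k$ so that the larger ones belong to the more likely seeds. We claim that one $\theta$ is bad for all seeds simultaneously, in the sense that
$$q^k_\theta(a)\le\frac1{j_k+1}\qquad\text{for all }k\text{ and all }a\text{ with }\theta_a>0.\tag{4}$$

Suppose not, and consider the continuous functions
$$g_a(\theta)=\max_{k}\ \min\Big\{\theta_a,\ q^k_\theta(a)-\frac1{j_k+1}\Big\}.$$
Then $\max_ag_a(\theta)>0$ for every $\theta$. The closed sets $C_a=\{\theta:g_a(\theta)=\max_bg_b(\theta)\}$ cover $\triangle_D$, and $\theta_a>0$ on $C_a$. They therefore have a common point $\theta$.

At this point, each of the $d$ values $a$ has a seed $k$ with $q^k_\theta(a)>1/(j_k+1)$. However, at most $j_k$ entries of the distribution $q^k_\theta$ can exceed $1/(j_k+1)$. This gives $d\le\sum_kj_k=d-1$, a contradiction.

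Take $\theta$ satisfying (4). By (3) and Lemma 3, the error on $H_{w(\theta)}$ is at least
$$\sum_k\pi_k\frac{j_k}{j_k+1}-\epsilon\ \ge\ e(d,K)-\epsilon,$$
where the last step is Chebyshev's sum inequality. This proves (b). □

The proof also applies to methods that keep the best assignment among several iterates or restarts, as in anytime search (Zivan, Okamoto, and Peled 2014).

**Corollary 5.** *Fix $d\ge2$ and $\epsilon\in(0,1)$. Suppose that an algorithm with private coins produces fewer than $d$ candidate assignments in $o(\log n)$ rounds. For all large $n$, there is a satisfiable bounded-degree instance of $\Gamma_d$ on which the best candidate has expected cost at least $(1/2-\epsilon)m$.*

*Proof.* Regard the $k$-th candidate $x^k$ as the output under seed $k$, and repeat the proof with $\delta=\epsilon/d$. Every $j_k$ is at least $1$, so
$$\min_k\frac{\mathrm{cost}(x^k)}m\ \ge\ \frac12-\sum_k\Big|\frac{\mathrm{cost}(x^k)}m-\Phi_{w(\theta)}(q^k_\theta)\Big|.$$
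Taking expectations gives the claim. □

## Exact Languages: A Domain-Independent Trade-off

A language is *exact* if $\mathrm{LP}=\mathrm{OPT}$ on every instance. A set $C\subseteq D$ is *sufficient* if every instance has an optimal assignment with all values in $C$. A language is *trivial* if, for some sufficient $C$, each of its functions has the form $\alpha(a)+\beta(b)$ on $C^2$. For a trivial language, the agents find an optimal assignment without communication, each by minimizing its own unary terms over $C$.

**Theorem 6.** *Let $\Gamma$ be exact.*

*(a) For every $K\ge1$ and $\epsilon\in(0,1)$, a $K$-seed algorithm with $O(\log d/\epsilon^2)$ rounds has error at most $\frac1{2K}+\epsilon$ on every instance.*

*(b) If $\Gamma$ is not trivial, there are $\Delta$ and $c>0$, depending only on $\Gamma$, such that the following holds for infinitely many $n$ and all $K$. Every $K$-seed algorithm with at most $c\log n$ rounds has error at least $c/K$ on some $n$-variable instance of maximum degree at most $\Delta$.*

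The constant in (a) is best possible. The functions of $\Gamma_2$ are submodular, so quantile rounding with one common threshold realizes an optimal coupling on every edge. Thus $\Gamma_2$ is exact, and Theorem 4 gives the lower bound $e(2,K)=1/(2K)$.

### Reducing the Domain

Lemmas 7–9 adapt known facts (Thapper and Živný 2012; 2016; Huber, Krokhin, and Powell 2014) to our setting, in which instances are simple graphs while templates may have loops.

**Lemma 7.** *Let $\Gamma$ be exact and $C$ be sufficient. Every template satisfies*
$$\min_q\hat\Phi(q)=\min_q\Phi(q)=\min_{x\in C^V}\Phi(x).$$
*If $q$ minimizes $\Phi$, then so does every assignment in $\prod_v\operatorname{supp}q_v$.*

*Proof.* We may assume that $w\in W$. Take an optimal assignment $x$ of $H_w$ with values in $C$. Exactness, (1), and (2) give $\Phi(\mathrm{hist}(x))\le\min\hat\Phi+\delta$. Let $\delta\to0$. By compactness and $\hat\Phi\le\Phi$, the first two minima are equal, and $\Phi$ has a minimizer supported on $C$.

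Let $q$ be any minimizer of $\Phi$. Then $\hat\Phi(q)=\Phi(q)$. So for every loop $(f,v,v)$ of positive weight, the product coupling of $q_v$ with itself is optimal. This coupling is positive on $(\operatorname{supp}q_v)^2$, and hence lies in the relative interior of the polytope of couplings. All couplings, including the diagonal one, therefore have the same cost.

It follows that $\Phi(q)=\mathbf E\,\Phi(x)$ when the $x_v\sim q_v$ are independent. This gives the remaining claims. □

**Lemma 8.** *Let $\Gamma$ be exact, $C$ be sufficient, and $P\subseteq\triangle_D$ be finite. There is a random map $g:P\to C$ such that*
$$\mathbf E\,f(g(p),g(p'))\le\hat f(p,p')\qquad\text{for all }f\in\Gamma\text{ and }p,p'\in P.$$

*Proof.* A probability distribution on these inequalities is a template with variable set $P$. Its weighted right-hand side is $\hat\Phi$ evaluated at the identity map of $P$. By Lemma 7, some $g\in C^P$ has $\Phi(g)$ at most this value. The minimax theorem completes the proof. □

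We call such a random map a *scheme* on $P$. Summing its inequalities and using Lemma 7 gives the following fact.

(S) If $q\in P^V$ minimizes $\hat\Phi$ and $g$ is in the support of a scheme, then $(g(q_v))_{v\in V}$ is an optimal assignment of $\Phi$.

Let $C$ be a minimal sufficient set. The restriction of $\Gamma$ to $C$ is exact and has the same optimal values, so it is enough to prove (a) for this restriction.

The same is true of (b). Take a scheme on the point masses, and a map $g:D\to C$ that has probability $\nu>0$ in it. Since excess costs are nonnegative,
$$\nu\,(\mathrm{cost}(g\circ x)-\mathrm{OPT})\le\mathrm{cost}(x)-\mathrm{OPT}.$$
Applying $g$ to the output of an algorithm thus multiplies its error by at most $1/\nu$.

If $|C|=1$, there is nothing to prove. *From now on, we assume that no proper subset of $D$ is sufficient.*

A function is *expressible* if, up to an additive constant, it is obtained from a template by minimizing over the values of all variables except some designated ones. Expressible functions are closed under sums, nonnegative scaling, permutation of arguments, and minimization over arguments.

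**Lemma 9.** *Each $a\in D$ is the unique minimizer of an expressible unary function $u_a$.*

*Proof.* Consider the templates with variable set $D$ for which the identity map is an optimal assignment. Choose one, $\Phi$, whose set $\Sigma$ of optimal assignments is smallest. Adding two such templates intersects their optimal sets. So every $\sigma\in\Sigma$ is optimal for all of them.

For each $a$, there is an instance all of whose optimal assignments use $a$. If $x$ is one of these assignments, then $\sigma\mapsto\mathrm{cost}(\sigma\circ x)$ is a template of the above kind. Hence every $\sigma\in\Sigma$ has every $a$ in its image, and is a permutation. For $\sigma'\in\Sigma$, the template $\sigma\mapsto\Phi(\sigma\circ\sigma')$ is also of this kind. Thus $\Sigma$ is closed under composition, and is a group.

Let $q_a$ be the distribution of $\sigma(a)$ for a uniform $\sigma\in\Sigma$. Then $\hat\Phi(q)\le\mathbf E\,\Phi(\sigma)$, so $q$ minimizes $\hat\Phi$. By (S), some map $a\mapsto g(q_a)$ belongs to $\Sigma$. This map is injective and constant on orbits, so $\Sigma$ contains only the identity. We take $u_a(b)=\min\{\Phi(\sigma):\sigma(a)=b\}$. □

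Consequently, fixing an argument to $a$ preserves expressibility: add a large multiple of $u_a$ and minimize over that argument.

### Ordering the Domain

Let $\mathcal U$ be the convex cone of expressible unary functions, $L$ its linear span, and $\mathcal U^\circ$ its nonempty relative interior. We have $\mathcal U^\circ+\mathcal U\subseteq\mathcal U^\circ$. Moreover, if $u\in\mathcal U^\circ$ and $\lambda\in L$, then $Mu+\lambda\in\mathcal U^\circ$ for all large $M$.

Fix a basis of $L$, and represent each $a\in D$ by the vector of values of the basis functions at $a$. Convex hulls and expectations of elements of $D$ refer to these vectors. The members of $L$, which include the constants, become the linear functions. By Lemma 9, the elements of $D$ are distinct vertices of $\operatorname{conv}D$.

A *cell* is the set of minimizers of some $u\in\mathcal U^\circ$, and a *segment* is a cell with two elements. A *block* is the set of minimizers in $D^2$ of a function $F(a,a')+u(a)+u'(a')$, where $F$ is expressible and $u,u'\in\mathcal U^\circ$. Define the mixed difference
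$$\partial F(a,b;a',b')=F(a,a')+F(b,b')-F(a,b')-F(b,a').$$
It is additive along paths from $a$ to $b$, and along paths from $a'$ to $b'$. We use four facts.

- **(F1)** A cell is the vertex set of a face of $\operatorname{conv}D$, and the vertex set of each of its nonempty faces is a cell. To see the latter, minimize $Mu+\lambda$, where $\lambda$ exposes the smaller face.
- **(F2)** A product of two cells is a block, and both projections of a block are cells. Indeed, the first projection minimizes $u$ plus an expressible function.
- **(F3)** If $B$ is a block, $F$ is expressible, and $\lambda,\lambda'\in L$, then the minimizers of $F(a,a')+\lambda(a)+\lambda'(a')$ within $B$ form a block. To see this, add a large multiple of the function defining $B$. In particular, the two ends of an edge of $\operatorname{conv}B$ form a block.
- **(F4)** If $\{a,b\}$ and $\{a',b'\}$ are segments and $\partial F(a,b;a',b')>0$ for an expressible $F$, then $\{(a,b'),(b,a')\}$ is a block. Indeed, every function on a segment extends to a member of $L$. Adding such functions, we can make $F$ zero at these two pairs and equal to $\partial F/2$ at the other two. Then (F2) and (F3) apply.

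**Lemma 10.** *There is $h\in L$, injective on $D$, such that no block $\{(a,a'),(b,b')\}$ has $h(a)<h(b)$ and $h(a')>h(b')$.*

*Proof.* Take a scheme on the uniform distributions over sets of size at most two, and fix $g$ in its support. Let $a\sqcap b$ be the value of $g$ at the uniform distribution on $\{a,b\}$. Mixing two optimal assignments of a template equally gives a minimizer of $\hat\Phi$. By (S), cells and blocks are therefore closed under coordinatewise $\sqcap$.

Orient each segment by writing $a\to b$ if $a\sqcap b=a$. Call a block $\{(a,a'),(b,b')\}$ *diagonal* if $a\ne b$ and $a'\ne b'$. Its projections are segments, and closure under $\sqcap$ shows that $a\to b$ if and only if $a'\to b'$. By (F4), every expressible $F$ thus satisfies
$$\partial F(a,b;a',b')\le0\qquad\text{whenever }a\to b\text{ and }a'\to b'.\tag{5}$$

For each diagonal block, name its elements so that $a\to b$, and take an expressible $F$ minimized exactly on it. The function $\ell=F(\cdot,a')-F(\cdot,b')$ belongs to $L$ and satisfies $\ell(a)<0<\ell(b)$. By (5), it is nondecreasing along every oriented segment.

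Let $h$ be the sum of these functions over all diagonal blocks. The transpose of a diagonal block is diagonal too, so each such block has both $h(a)<h(b)$ and $h(a')<h(b')$. Since $L$ separates the elements of $D$, a small perturbation within $L$ makes $h$ injective and preserves these inequalities. □

The *lowest* element of a set is the one that minimizes $h$. Recall that a vertex of a polytope that does not minimize a linear function has a neighbor with a smaller value.

**Lemma 11.** *(a) Every block contains the pair formed by the lowest elements of its two projections.*

*(b) Let $a$ be the lowest element of a cell containing $b$, and let $a'$ be the lowest element of a cell containing $b'$. Then $\partial f(a,b;a',b')\le0$ for all $f\in\Gamma$.*

*Proof.* (a) Choose $(a,a')$ in the block $B$ minimizing $h(a)+h(a')$. Along an edge of $\operatorname{conv}B$ from this vertex, the changes of $h$ in the two coordinates have a nonnegative sum. By (F3) and Lemma 10, they do not have opposite signs, so both are nonnegative. Hence $(a,a')$ minimizes $h$ in each coordinate separately.

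(b) For two segments traversed in the direction of increasing $h$, the inequality follows from (F4) and Lemma 10. By (F1), there are paths of such segments from $a$ to $b$ and from $a'$ to $b'$. Summing along both paths gives the claim. □

### Computing the Table

Let $Z$ be the union of the convex hulls of the cells. For $z\in Z$, let $S(z)$ be the vertex set of the smallest face of $\operatorname{conv}D$ containing $z$. This set is a cell.

We define a step function $\rho_z:[0,1)\to S(z)$ by the recursion that underlies pulling triangulations (De Loera, Rambau, and Santos 2010). Let $s$ be the lowest element of $S(z)$.

- If $S(z)=\{s\}$, put $\rho_z\equiv s$ and $\alpha(z)=1$.
- Otherwise, let $z^+$ be the last point of $\operatorname{conv}S(z)$ on the ray from $s$ through $z$. Then $S(z^+)\subsetneq S(z)$, and $z=\alpha(z)s+(1-\alpha(z))z^+$ for some $\alpha(z)\in(0,1)$. Let $\rho_z$ equal $s$ on $[0,\alpha(z))$, followed by $\rho_{z^+}$ rescaled to $[\alpha(z),1)$.

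This construction has two properties.

- **(P1)** If $t\le t'$, then $\rho_z(t)$ is the lowest element of a cell containing $\rho_z(t')$.
- **(P2)** Let $z=\beta s+(1-\beta)y$ with $0<\beta\le\alpha(z)$ and $\beta<1$. Then $\rho_z$ equals $s$ on $[0,\beta)$, followed by a rescaled $\rho_y$. If $\beta<\alpha(z)$, then $S(y)=S(z)$.

Property (P1) is immediate, and so is (P2) when $z=s$ or $\beta=\alpha(z)$. In the remaining case, $y$ lies strictly between $z$ and $z^+$. It thus has the same face and the same ray as $z$, with $\alpha(y)=(\alpha(z)-\beta)/(1-\beta)$.

Let $\tilde f(z,z')$ be the minimum of $\mathbf E\,f(a,a')$ over random pairs in $D^2$ with $\mathbf E\,a=z$ and $\mathbf E\,a'=z'$. As the value of an LP, it is continuous on $(\operatorname{conv}D)^2$.

**Lemma 12.** *For all $f\in\Gamma$ and $z,z'\in Z$, we have $\int_0^1f(\rho_z(t),\rho_{z'}(t))\,dt\le\tilde f(z,z')$.*

*Proof.* Let $S=S(z)$ and $S'=S(z')$ have lowest elements $s$ and $s'$. We use induction on $|S|+|S'|$. If both are singletons, both sides equal $f(s,s')$.

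Otherwise, $\alpha=\min\{\alpha(z),\alpha(z')\}<1$. For $0<\beta\le\alpha$, define $y_\beta$ and $y'_\beta$ by
$$(z,z')=\beta(s,s')+(1-\beta)(y_\beta,y'_\beta).$$

Fix $\beta<\alpha$. LP duality gives $\lambda,\lambda'\in L$ with $\lambda(a)+\lambda'(a')\le f(a,a')$ on $D^2$ and $\lambda(y_\beta)+\lambda'(y'_\beta)=\tilde f(y_\beta,y'_\beta)$. Let $B$ be the set of pairs in $S\times S'$ at which equality holds.

An optimal random pair for $(y_\beta,y'_\beta)$ takes values in $S\times S'$, because $S$ and $S'$ span faces. By complementary slackness, it takes values in $B$. Thus $B$ is nonempty, and it is a block by (F2) and (F3). Its first projection spans a face containing $y_\beta$, and so equals $S(y_\beta)=S$. Likewise, its second projection is $S'$. Lemma 11(a) now gives $(s,s')\in B$. Therefore
$$\tilde f(z,z')\ \ge\ \lambda(z)+\lambda'(z')\ =\ \beta f(s,s')+(1-\beta)\tilde f(y_\beta,y'_\beta).$$

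Let $\beta\to\alpha$. At $(y_\alpha,y'_\alpha)$, at least one of the two cells has become smaller. The induction hypothesis and (P2) finish the proof. □

**Lemma 13.** *For every finite $P\subseteq\triangle_D$, there are points $z_p\in Z$ such that $\tilde f(z_p,z_{p'})\le\hat f(p,p')$ for all $f\in\Gamma$ and $p,p'\in P$.*

*Proof.* Fix $u\in\mathcal U^\circ$. Among the schemes on $P$, choose one that minimizes $\mathbf E\sum_pu(g(p))$. This is a finite LP, and it is feasible by Lemma 8. The optimal multipliers of the scheme inequalities form a template $\Phi$ on $P$. By complementary slackness, every $g$ in the support minimizes
$$\Psi(g)=\sum_pu(g(p))+\Phi(g)$$
over $D^P$.

For a fixed $p$, the function $a\mapsto\min\{\Psi(g):g(p)=a\}$ is $u$ plus an expressible function. Its minimizers form a cell, and this cell contains $g(p)$ for every $g$ in the support. Hence $z_p=\mathbf E\,g(p)$ lies in $Z$. Finally,
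$$\tilde f(z_p,z_{p'})\le\mathbf E\,f(g(p),g(p'))\le\hat f(p,p').\qquad\square$$

### A Proof of the Upper Bound

Let $P$ be a finite $(\epsilon/3)$-net of $\triangle_D$ in the $\ell_1$ norm, and let $\bar p\in P$ be nearest to $p$. We run Algorithm 1 with LP accuracy $\epsilon/3$ and the table $R_p=\rho_{z_{\bar p}}$. This table depends only on $\Gamma$ and $\epsilon$.

Suppose first that all agents used one common uniform threshold. By Lemmas 1, 12, and 13 and the Lipschitz property of $\hat f$, the expected cost would be at most $\mathrm{LP}+\epsilon m$. It remains to show that independent thresholds within a common stratum add at most $1/(2K)$ per edge.

Fix an edge with function $f$. Let its first step function $\rho$ take the successive values $a_0,\dots,a_I$, with jumps at $\sigma_1<\dots<\sigma_I$. Define $a'_0,\dots,a'_J$ and $\sigma'_1<\dots<\sigma'_J$ in the same way for its second step function $\rho'$. Telescoping gives
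$$f(\rho(t),\rho'(t'))=f(\rho(t),a'_0)+f(a_0,\rho'(t'))-f(a_0,a'_0)-\sum_{i,j}c_{ij}\,\mathbf 1[t\ge\sigma_i]\,\mathbf 1[t'\ge\sigma'_j],$$
where $c_{ij}=-\partial f(a_{i-1},a_i;a'_{j-1},a'_j)$. By (P1) and Lemma 11(b), each $c_{ij}$ is nonnegative. Their sum is bounded independently of $d$:
$$\sum_{i,j}c_{ij}=-\partial f(a_0,a_I;a'_0,a'_J)\le2.$$

The first three terms have the same expectation under both ways of choosing thresholds. For the term $(i,j)$, let $y$ and $y'$ be the probabilities of $t\ge\sigma_i$ and $t'\ge\sigma'_j$ within stratum $k$. Both events occur with probability $\min\{y,y'\}$ under a common threshold, and with probability $yy'$ under independent ones.

The difference is at most $1/4$. It vanishes unless $0<y<1$, which happens for at most one stratum. The total increase is thus at most $\sum_{i,j}c_{ij}/(4K)\le1/(2K)$. This proves Theorem 6(a). □

### A Proof of the Lower Bound

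We first show that the segments connect $D$. Every cell is connected by segments, by (F1) and the connectivity of the graph of a polytope. A sufficiently small change of $u\in\mathcal U^\circ$ can only shrink its set of minimizers. So the component containing these minimizers is locally constant, and hence constant, on the convex set $\mathcal U^\circ$. Every singleton $\{a\}$ is a cell, defined by $Mu_a+u$ for large $M$. There is therefore only one component.

Since $\Gamma$ is not trivial, some $f\in\Gamma$ has a nonzero mixed difference. By additivity along paths, it has one on a pair of segments. After renaming the elements, (F4) gives an expressible $F$ minimized exactly on $\{(a,a'),(b,b')\}$, where $a\ne b$ and $a'\ne b'$.

For $t\in[0,1]$, consider
$$F_t(x,y)=MF(x,y)+(1-t)u_a(x)+t\,u_b(x).$$
For a large fixed $M$, all minimizers of each $F_t$ are among these two pairs. The only minimizer of $F_0$ is $(a,a')$, and that of $F_1$ is $(b,b')$.

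Express the three summands with disjoint auxiliary variables, and normalize the weights. This gives a continuous path $w_t\in W$. Let $v$ be the variable for the first argument. If $q$ minimizes $\Phi_{w_t}$, then by Lemma 7 the product of the supports at the two designated variables consists of minimizers of $F_t$. Hence $q_v(a)\in\{0,1\}$. Moreover, $q_v(a)=1$ when $t=0$, and $q_v(a)=0$ when $t=1$.

It follows that the compact set
$$X=\{(t,q):q_v(a)=\tfrac12\}\ \cup\ \{(0,q):q_v(a)\le\tfrac12\}\ \cup\ \{(1,q):q_v(a)\ge\tfrac12\}$$
contains no minimizer. By continuity, there is $\gamma\in(0,1]$ such that $\Phi_{w_t}(q)\ge\min\Phi_{w_t}+\gamma$ for all $(t,q)\in X$.

Apply Lemma 3 with $\delta=\gamma/4$, and choose a seed $k$ of probability at least $1/K$. By the intermediate value theorem, $(t,q^k(w_t))\in X$ for some $t$. On $H_{w_t}$, the expected cost under seed $k$ is at least $m(\min\Phi_{w_t}+\gamma-\delta)$. On the other hand, Lemma 7 and (1) give $\mathrm{OPT}\le m(\min\Phi_{w_t}+\delta)$.

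The excess cost under every other seed is nonnegative, so the error is at least $\gamma/(2K)$. None of the constants depends on $K$. This proves Theorem 6(b). □

## Conclusions

We determined how far the guarantee of DMW-LP extends from fractional solutions to assignments for two classes of DCOP. For satisfiable agreement problems, the optimal error of an $o(\log n)$-round algorithm with $K$ seed values is exactly $e(d,K)$. For every nontrivial exact language it is $\Theta(1/K)$, and its largest value over these languages is exactly $1/(2K)$. In both cases, the upper bound needs no communication after the LP has been solved.

Two questions remain open. The table for a general exact language comes from a very large LP, and we do not claim that it can be computed efficiently in $d$. We also have not determined the dependence on $K$ for arbitrary instances of languages that are not exact.

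## References

Arora, S.; Hazan, E.; and Kale, S. 2012. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing* 8(1):121–164.

Balliu, A.; Ghaffari, M.; Kuhn, F.; Modanese, A.; Olivetti, D.; Rabie, M.; Suomela, J.; and Uitto, J. 2025. Shared randomness helps with local distributed problems. In *ICALP*.

Butti, S., and Dalmau, V. 2020. The complexity of the distributed constraint satisfaction problem. arXiv:2007.13594.

Chase, Z.; Moran, S.; and Yehudayoff, A. 2023. Stability and replicability in learning. In *FOCS*.

Chaudhuri, S.; Herlihy, M.; Lynch, N. A.; and Tuttle, M. R. 2000. Tight bounds for $k$-set agreement. *Journal of the ACM* 47(5).

De Loera, J. A.; Rambau, J.; and Santos, F. 2010. *Triangulations: Structures for Algorithms and Applications*. Springer.

Dixon, P.; Pavan, A.; Vander Woude, J.; and Vinodchandran, N. V. 2023. List and certificate complexities in replicable learning. In *NeurIPS*.

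Farinelli, A.; Rogers, A.; Petcu, A.; and Jennings, N. R. 2008. Decentralised coordination of low-power embedded devices using the max-sum algorithm. In *AAMAS*, 639–646.

Fleming, N., and Yoshida, Y. 2024. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.

Gamarnik, D., and Sudan, M. 2014. Limits of local algorithms over sparse random graphs. In *ITCS*.

Göös, M., and Suomela, J. 2014. No sublogarithmic-time approximation scheme for bipartite vertex cover. *Distributed Computing* 27(6).

Hatano, D., and Yoshida, Y. 2015. Distributed multiplicative weights methods for DCOP. In *AAAI*.

Hirai, H. 2018. L-convexity on graph structures. *Journal of the Operations Research Society of Japan* 61(1).

Huber, A.; Krokhin, A.; and Powell, R. 2014. Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing* 43(3).

Hutchcroft, T.; Rospuskova, O.; and Tamuz, O. 2026. Local coordination and the geometry of social networks. arXiv:2602.12571.

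Knaster, B.; Kuratowski, C.; and Mazurkiewicz, S. 1929. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae* 14:132–137.

Lovász, L. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Thapper, J., and Živný, S. 2012. The power of linear programming for valued CSPs. In *FOCS*, 669–678.

Thapper, J., and Živný, S. 2016. The complexity of finite-valued CSPs. *Journal of the ACM* 63(4).

Yoshida, Y. 2011. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *STOC*.

Zhang, W.; Wang, G.; Xing, Z.; and Wittenburg, L. 2005. Distributed stochastic search and distributed breakout: properties, comparison and applications to constraint optimization problems in sensor networks. *Artificial Intelligence* 161(1-2):55–87.

Zivan, R.; Okamoto, S.; and Peled, H. 2014. Explorative anytime local search for distributed constraint optimization. *Artificial Intelligence* 212.
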